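# Resizing a Dataset Without Knowing Its Metric: Optimal Projections for Earth Mover's Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

User-level metric differential privacy protects a change in a user's dataset according to its earth mover's distance ($d_{\mathsf{EM}}$). Mechanisms for this notion are easiest to design for datasets of a fixed size $s$. Imola, Roy Chowdhury and Chaudhuri reduce the general case to this one by drawing $s$ samples with replacement. Their reduction never consults the metric on the data. On a domain of $k$ items, it distorts the dataset by $\Theta(\sqrt{k/s})$. We ask how accurate a reduction can be if it must preserve privacy for every metric at once.

We show that the optimal error is $\Theta((k/s)^{2/3})$ for $k\le s\le k^{5/2}$. First, we design a projection, based on Laguerre polynomials, that has this error for all $s\ge k$. It at most doubles the privacy parameter and leaves $\delta$ unchanged. Second, we prove a lower bound that matches in the stated range and holds for any finite loss in privacy. For larger $s$ we determine the error within a factor $O(\sqrt k)$. Third, we show that the gain requires inventing data: among projections that output only the user's own items, sampling with replacement has exactly the least mean squared error.

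## 1 Introduction

Metric differential privacy (DP) makes two inputs harder to distinguish the closer they are [8]. Imola, Roy Chowdhury and Chaudhuri [16] developed a user-level version, $d_{\mathsf{EM}}$-DP. Each user holds a multiset of items from a metric space, and two multisets are compared by the earth mover's distance between their normalized histograms.

In the *bounded* setting all datasets have the same public size. In the *unbounded* setting sizes are arbitrary and private. To pass between the two, [16] uses a *projection*: it replaces each dataset by $s$ samples drawn with replacement, and runs a bounded mechanism on the result. A small $s$ is desirable. For item-wise mechanisms, for instance, $s$ is the number of messages each user sends.

Sampling treats the mechanism as a black box, and it also ignores the metric. The second property matters whenever data is resized before the metric is fixed.

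**Location Data.** One resized trace may feed several services, which measure closeness by geographic distance, travel time or type of venue.

**Textual Data.** The metric comes from a word embedding, which may be retrained after the documents have been resized.

We call a projection *universal* if it preserves $d_{\mathsf{EM}}$-DP for all metrics simultaneously. Sampling has error $\Theta(\sqrt{k/s})$ on a domain of size $k$. Deterministic rounding of the histogram has error $O(k/s)$, but it is discontinuous and destroys privacy. This raises our question: *what is the smallest error of a universal projection?*

### 1.1 Details of Our Contributions

**A More Accurate Projection.** Sampling with replacement can be described as drawing independent Poisson counts and conditioning on their sum. We replace the Poisson weights by alternating sums of Laguerre polynomials.

**Theorem 1.1** (Informal version of Theorem 4.1). *There is a projection with error $O((k/s)^{2/3})$ that, for every metric, turns each $(\alpha,\delta)$-bounded $d_{\mathsf{EM}}$-DP mechanism into a $(2\alpha,\delta)$-unbounded one. The factor $2$ improves to $1+o(1)$ when $\alpha\ll s$ and $k$ is large.*

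Error $\gamma$ therefore needs $O(k/\gamma^{3/2})$ items, where sampling needs $\Theta(k/\gamma^2)$. The privacy guarantee is also stronger than the one proved in [16], which protects changes of distance $r$ with parameters $\big((1+\sqrt2)\alpha r+\frac{3\alpha}{s}\ln\frac1\delta,\ 2\delta\big)$.

**A Matching Lower Bound.** The exponent $2/3$ cannot be improved.

**Theorem 1.2** (Informal version of Theorem 5.2). *Every universal projection has error $\Omega(\min\{1,(k/s)^{2/3},k^{3/2}/s\})$.*

Some change of regime for large $s$ is unavoidable, because a second universal projection has error $k^2/s$ (Theorem 4.2).

**The Role of the Metric and of Invented Items.** A projection that knows the metric can approach error $k/s$ (Section 4.2). A universal projection that outputs only items the user holds cannot beat sampling in mean squared error (Theorem 5.3). For universal projections, this addresses the question in [16] about other sampling procedures.

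| Projection | Uses the metric? | Factor lost in $\alpha$ | Error |
|---|---|---|---|
| Sampling with replacement [16] | No | $e^{\alpha/s}$ (Section 3) | $\Theta(\sqrt{k/s})$ |
| LaguerreProject | No | $\min\{2,\frac{k}{k-1}e^{\alpha/s}\}$ | $\le 2(k/s)^{2/3}$ |
| EdgeProject, complete graph | No | $e^{\alpha/s}$ | $\le k^2/s$ |
| Any universal projection | No | any finite factor | $\Omega(\min\{(k/s)^{2/3},k^{3/2}/s\})$ |
| EdgeProject, spanner | Yes | $(2t-1)e^{\alpha/s}$ | $O(k^{1+1/t}/s)$ |

*Table 1: Projections to size $s\ge k$. None of them increases $\delta$.*

## 2 Background

### 2.1 Earth Mover's Privacy

**Notations.** The domain $\mathcal X$ has $k\ge2$ items, $\Delta$ is its probability simplex, and $e_a$ is the unit vector of item $a$. A metric $d$ on $\mathcal X$ is *normalized* if $d\le1$. We identify a nonempty dataset $K$ with its vector of counts $K_a$. We write $\tilde K=K/|K|$ and $K(A)=\sum_{a\in A}K_a$. For $\mu,\mu'\in\Delta$, the distance $d_{\mathsf{EM}}(\mu,\mu')$ is the minimum of $\mathbb E\,d(x,x')$ over couplings of $\mu$ and $\mu'$.

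**Definition 2.1** ([16]). A mechanism $\mathcal M$ is *$(\alpha,\delta)$-unbounded $d_{\mathsf{EM}}$-DP* if, for all datasets $K,K'$ and events $O$,
$$\Pr[\mathcal M(K)\in O]\le e^{\alpha d_{\mathsf{EM}}(\tilde K,\tilde K')}\Pr[\mathcal M(K')\in O]+\delta .$$
It is *$(\alpha,\delta)$-bounded $d_{\mathsf{EM}}$-DP* if this holds for all datasets of size $s$.

This is the local model. In the central model, the inequality is required when one user's dataset changes from $K$ to $K'$ and the others stay fixed.

### 2.2 Orthogonal Polynomials

We use three classical facts [13, 17].

**Fact 2.1** (Mehler). The Hermite polynomials $H_j$ satisfy
$$\sum_{j\ge0}\frac{H_j(y)^2}{2^jj!}x^j=(1-x^2)^{-1/2}\exp\Big(\frac{2y^2x}{1+x}\Big).$$

**Fact 2.2** (Chebyshev). Let $r\ge1$. If a polynomial of degree at most $r$ is bounded by $1$ on $[-1,1]$, then its coefficient of $y^r$ is at most $2^{r-1}$ in absolute value.

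**Fact 2.3** (Discrete Chebyshev polynomials). For an integer $D\ge1$, let $G_0=1$, $G_1=y$ and
$$G_{i+1}=yG_i-\gamma_iG_{i-1},\qquad \gamma_i=\frac{i^2}{4i^2-1}\Big(1-\frac{i^2}{D^2}\Big).$$
The mean of $G_r^2$ over the grid $\{(2j-D+1)/D:0\le j<D\}$ is $\gamma_1\cdots\gamma_r$. Both quantities vanish when $r\ge D$.

## 3 Definition of Universal Projections

A *projection* $S$ is a randomized map from datasets to datasets of size $s$. We denote its output by $L$. Its *error* is
$$\operatorname{err}(S)=\sup_K\ \mathbb E\,\tfrac12\|\tilde L-\tilde K\|_1 .$$
This is the worst expected $d_{\mathsf{EM}}$ distortion over all normalized metrics. It therefore bounds the extra error in any statistic that is $1$-Lipschitz in $d_{\mathsf{EM}}$.

**Definition 3.1.** A projection $S$ has *loss $C$* for $(d,\alpha)$ if, for all $\delta\ge0$ and every $(\alpha,\delta)$-bounded $d_{\mathsf{EM}}$-DP mechanism $\mathcal M$, the composition $\mathcal M\circ S$ is $(C\alpha,\delta)$-unbounded $d_{\mathsf{EM}}$-DP. It is *universal* if one finite $C$ works for all normalized metrics $d$ and all $0<\alpha\le s$.

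Our constructions have $C\le e$. Our lower bounds allow $C$ to depend on $k$ and $s$.

The next two lemmas reduce privacy to the effect of moving mass between two items. Their proofs are in Appendix A. Call a positive function $g$ on datasets of size $s$ *$\alpha$-smooth* if $|\ln g(L)-\ln g(L')|\le\alpha d_{\mathsf{EM}}(\tilde L,\tilde L')$ for all $L,L'$.

**Lemma 3.1.** *Suppose the law of $S(K)$ depends only on $\mu=\tilde K$ and is defined for all $\mu\in\Delta$. Suppose also that, for every $\alpha$-smooth $g$ and all $\mu$ and $\mu'=\mu+\eta(e_a-e_b)$ in $\Delta$,*
$$|\ln\mathbb E_{\mu'}g(L)-\ln\mathbb E_\mu g(L)|\le C\alpha|\eta|\,d(a,b).\tag{1}$$
*Then $S$ has loss $C$ for $(d,\alpha)$. The same guarantee holds in the central model when $S$ is applied independently to each user.*

**Remarks.** The lemma shows that sampling with replacement is universal. The derivative of $\mathbb E_\mu g$ along $e_a-e_b$ is a sum of $s$ terms, each comparing $g$ with one draw set to $a$ and to $b$. Each term is at most $\frac{\alpha d(a,b)}{s}e^{\alpha/s}\,\mathbb E_\mu g$ in absolute value, so the loss is $e^{\alpha/s}$.

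**Lemma 3.2.** *If $S$ is universal, then the law of $S(K)$ depends only on $\tilde K$ and extends continuously to $\Delta$. The extension is* transfer-invariant: *moving $\mu$ along $e_a-e_b$ does not change the joint law of $L_a+L_b$ and $(L_c)_{c\ne a,b}$.*

## 4 Projections for $d_{\mathsf{EM}}$-DP

We give two constructions. Appendix B contains their proofs.

### 4.1 The Laguerre Projection

For $t\ge0$, define $p_j(t)$ and $q_j(t)$ by
$$F_t(x)=\frac{e^{tx/(1+x)}}{1-x}=\sum_jp_j(t)x^j,\qquad Q_t(x)=\frac{e^{tx/(1+x)}}{1-x^2}=\sum_jq_j(t)x^j .$$
The coefficient $q_j$ is the alternating sum of the Laguerre polynomials of degrees $0,\dots,j$. It is classical that $q_j(t)\ge0$: multiply the series in Fact 2.1, at $y^2=t/2$, by $(1-x^2)^{-1/2}$. Since $F_t=(1+x)Q_t$, we also have $p_j(t)\ge0$.

> **Algorithm 1: LaguerreProject**
>
> **Data:** a normalized histogram $\mu=\tilde K$ and a size $s\ge k$.
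>
> 1. Set $\beta=(s/k)^{1/3}$ and $m=s-k(\beta-1)/2$.
> 2. Return a dataset $L$ of size $s$ with probability proportional to $\prod_{a\in\mathcal X}p_{L_a}(4m\mu_a)$.

**Theorem 4.1.** *Let $12\le k\le s$. LaguerreProject has error at most $2(k/s)^{2/3}$. For every normalized metric and every $\alpha>0$, it has loss*
$$\min\Big\{2,\ \tfrac{k}{k-1}\,e^{\alpha/s}\Big\}.$$
*It can be sampled with $O(ks)$ arithmetic operations.*

**Remarks.** For $k<12$, the rate $O((k/s)^{2/3})$ follows from Theorem 4.2 below. We have not optimized the constants.

To see where the gain comes from, note that an exact count of $m$ has generating function $e^{m\ln x}$. Poisson weights replace $\ln x$ by $x-1$. Up to normalization, our weights replace it by $2(x-1)/(x+1)$, which is accurate to one more order. This creates negative coefficients, and the factor $1/(1-x)$ removes them.

**Proof Sketch.** The normalizing constant does not depend on $\mu$. Differentiating along $e_a-e_b$ replaces the factor $(1+x_a)(1+x_b)$ of the joint generating function by $4m(x_a-x_b)$. So the output changes only by moving one item from $b$ to $a$, at a bounded rate. This gives (1) for every metric. The error bound follows from an exact formula for second moments.

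### 4.2 Rounding Along Edges

Let $(\mathcal X,E)$ be a connected graph. Orient each edge $e$ from $e^-$ to $e^+$. The graph has *stretch* $\sigma$ for $d$ if every pair $a,b$ is joined by a path of $d$-length at most $\sigma d(a,b)$. The next projection sets aside two items per edge and splits them between the endpoints so that all counts become integers.

> **Algorithm 2: EdgeProject**
>
> **Data:** a normalized histogram $\mu$ and a size $s\ge2|E|$.
>
> 1. Set $m=s-2|E|$. For $f\in\mathbb R^E$, let $L_\mu(f)$ be the vector obtained from $m\mu$ by adding $f_e$ at $e^+$ and $2-f_e$ at $e^-$, for every edge $e$.
> 2. Draw $\theta$ uniformly from $\mathcal T_\mu=\{\theta\in(\mathbb R/\mathbb Z)^E:L_\mu(\theta)\text{ is integral}\}$, and represent it in $[0,1)^E$.
> 3. Independently for each $e$, set $f_e=\theta_e$ with probability $\theta_e$, and $f_e=\theta_e+1$ otherwise.
> 4. Return $L_\mu(f)$.

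**Theorem 4.2.** *EdgeProject has error at most $2|E|/s$. It has loss $\sigma e^{\alpha/s}$ for every normalized metric for which the graph has stretch $\sigma$. In particular, on the complete graph it is universal, with error at most $k^2/s$.*

**Remarks.** A known metric allows a sparse graph. For each integer $t\ge1$, every metric has a graph of stretch $2t-1$ with $O(k^{1+1/t})$ edges [1]. Metrics of bounded doubling dimension, such as those of location data, have one of stretch $1+\varepsilon$ with $O_\varepsilon(k)$ edges [15]. For these the error is $O_\varepsilon(k/s)$, the same order as unconstrained rounding.

**Proof Sketch.** A transfer along an edge translates $\mathcal T_\mu$ in that edge's coordinate. Only the counts at its two endpoints are affected.

## 5 Limits of Universal Projections

Both results of this section rest on one consequence of transfer invariance: items that take no part in a transfer force low-order moments to be polynomials. Appendix C contains the proofs.

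**Lemma 5.1.** *Let $S$ be continuous on $\Delta$ and transfer-invariant. Let $a,b$ be distinct items of $A\subseteq\mathcal X$, let $i+j\le|A|-2$, and let $\varphi$ be any function. On every segment of $\Delta$ parallel to $e_a-e_b$, the expectation*
$$\mathbb E_\mu\big[\varphi(L(A))\,(L_a-L_b)^i(L_a+L_b)^j\big]$$
*is a polynomial of degree at most $i$.*

### 5.1 The Optimal Error

**Theorem 5.2.** *There is an absolute constant $c>0$ such that every universal projection satisfies*
$$\operatorname{err}(S)\ge c\,\min\big\{1,\ (k/s)^{2/3},\ k^{3/2}/s\big\}.$$

**Remarks.** Together with Section 4, this shows that the optimal error is $\Theta((k/s)^{2/3})$ for $k\le s\le k^{5/2}$. Comparison with the spanner construction shows that ignoring the metric has a polynomial cost once $s\ge k^{1+\Omega(1)}$. The proof uses only the conclusion of Lemma 3.2.

**Proof Sketch.** Suppose each count has error about $B$. Split mass $m$ between two items. By Lemma 5.1, the projection maps polynomials of degree $r$ in the output split to polynomials of degree $r$ in the input split. It multiplies all their leading coefficients by the same number $\lambda$.

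Accuracy forces $\lambda\approx1$ when $r\ll m/B$. But the output lies on a grid, where a monic polynomial can be smaller than on the whole interval by a factor $e^{-\Omega(r^3/m^2)}$. This forces $\lambda\approx0$ when $r\gg m^{2/3}$. Hence $B\gtrsim m^{1/3}$, provided $m\le s/k$ and $r\lesssim k$.

**Open Questions.** For $s>k^{5/2}$ our bounds differ by a factor of up to $O(\sqrt k)$, and we do not know the true rate. The lower bound also relies on pure privacy being preserved. It would be interesting to find the optimal error when a projection may increase $\delta$.

### 5.2 Projections That Do Not Invent Items

**Theorem 5.3.** *Let $k\ge4$, and let $S$ be a universal projection that outputs only items occurring in its input. Then for all $\mu$ and $a$,*
$$\mathbb E_\mu L_a=s\mu_a\qquad\text{and}\qquad \operatorname{Var}_\mu(L_a)\ge s\mu_a(1-\mu_a).$$

**Remarks.** Sampling with replacement attains equality. Our two projections escape this bound by sometimes outputting items the user does not hold. The price is a bias, which is included in our error bounds but need not average out across users.

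**Proof Sketch.** On an edge of the simplex, Lemma 5.1 makes the mean affine and the variance quadratic. Integrality of the counts near a vertex bounds the one free coefficient.

## 6 Related Work

**Earth Mover's Privacy.** Fernandes, Dras and McIver [12] introduced the notion for bags of words of equal size. The general definition and the sampling reduction are due to [16], which is the closest work to ours. We know of no earlier universal projection more accurate than sampling, and of no earlier lower bound beyond rounding error. Takakura, Liew and Hasegawa [18] study private sampling with Wasserstein error, where the sampler itself must supply the privacy.

**Extending Private Algorithms.** Borgs, Chayes, Smith and Zadik [7] extend any pure DP mechanism from a subset of a metric space at a factor $2$ in privacy. Their extension needs the metric and the mechanism's output densities, so it is not a projection. The infimum in our proof of Lemma 3.1 is the standard Lipschitz extension formula that they also use.

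**Rounding and Apportionment.** Stable rounding has been studied for particular metrics, such as hierarchical trees [3] and the uniform metric [2]. On a path, EdgeProject is a smoothed form of systematic sampling, which Grimmett [14] proposed for apportioning seats. On general graphs its probabilities are values of a box spline [6]. Correa et al. [10] ask when a coalition that gains votes gains seats in distribution, for rules that round each quota up or down. LaguerreProject does not meet that rounding requirement. However, by (3) below, the seat distribution of each coalition depends only on its total vote share and increases stochastically with it.

**Approximation Theory.** Sampling with replacement is the Bernstein operator, and Theorem 5.3 is in the spirit of its extremal characterization by Berens and DeVore [4]. The gap between polynomials on a grid and on an interval is classical [9]. Two analogies guided our construction. The function $2(x-1)/(x+1)$ corresponds to the trapezoidal rule, the extremal method in Dahlquist's stability barrier [11]. Cube-root fluctuations of counts with squared Hermite weights occur for squeezed light [5].

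## 7 Conclusion

Sampling with replacement is the best metric-free reduction from unbounded to bounded $d_{\mathsf{EM}}$-DP in mean squared error, as long as the output must consist of the user's own items. Without that restriction, the error falls from $\sqrt{k/s}$ to $(k/s)^{2/3}$ at almost no cost in privacy. This rate is optimal whenever $k\le s\le k^{5/2}$.

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.

[2] N. Anari, A. Haqi, E. Ma. On rounding on the hypersimplex. arXiv:2606.00996, 2026.

[3] N. Bansal, N. Buchbinder, A. Mądry, J. Naor. A polylogarithmic-competitive algorithm for the $k$-server problem. *J. ACM*, 2015.

[4] H. Berens, R. DeVore. A characterization of Bernstein polynomials. *Approximation Theory III*, 1980.

[5] R. Bondurant, J. Shapiro. Squeezed states in phase-sensing interferometers. *Phys. Rev. D*, 1984.

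[6] C. de Boor, K. Höllig, S. Riemenschneider. *Box Splines*. Springer, 1993.

[7] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[8] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

[9] D. Coppersmith, T. Rivlin. The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.*, 1992.

[10] J. Correa, P. Gölz, U. Schmidt-Kraepelin, J. Tucker-Foltz, V. Verdugo. Monotone randomized apportionment. arXiv:2405.03687, 2024.

[11] G. Dahlquist. A special stability problem for linear multistep methods. *BIT*, 1963.

[12] N. Fernandes, M. Dras, A. McIver. Generalised differential privacy for text document processing. *POST*, 2019.

[13] W. Gautschi. *Orthogonal Polynomials: Computation and Approximation*. Oxford, 2004.

[14] G. Grimmett. Stochastic apportionment. *Amer. Math. Monthly*, 2004.

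[15] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.

[16] J. Imola, A. Roy Chowdhury, K. Chaudhuri. Metric differential privacy at the user-level via the earth mover's distance. arXiv:2405.02665, 2024.

[17] G. Szegő. *Orthogonal Polynomials*, 4th ed. AMS, 1975.

[18] S. Takakura, S. P. Liew, S. Hasegawa. Differentially private sampling from distributions via Wasserstein projection. arXiv:2605.10015, 2026.

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.1

Let $\mu,\mu'\in\Delta$, and carry out an optimal transport plan between them one pair of items at a time. No item sends more than its initial mass, so all intermediate vectors lie in $\Delta$. Summing (1) gives
$$\mathbb E_\mu g\le e^{C\alpha d_{\mathsf{EM}}(\mu,\mu')}\,\mathbb E_{\mu'}g$$
for every $\alpha$-smooth $g$.

Let $\mathcal M$ be $(\alpha,\delta)$-bounded $d_{\mathsf{EM}}$-DP and fix an event $O$. Put
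$$f(L)=\Pr[\mathcal M(L)\in O],\qquad g(L)=\min_{L'}e^{\alpha d_{\mathsf{EM}}(\tilde L,\tilde L')}f(L').$$
Then $g\le f\le g+\delta$. By the triangle inequality, $g$ is either $\alpha$-smooth or identically zero. Therefore
$$\mathbb E_\mu f\le\mathbb E_\mu g+\delta\le e^{C\alpha d_{\mathsf{EM}}(\mu,\mu')}\,\mathbb E_{\mu'}f+\delta .$$
In the central model, condition on the projections of the other users, apply this inequality, and average. ∎

### A.2 Proof of Lemma 3.2

Let $O$ be a set of datasets of size $s$ whose $d_{\mathsf{EM}}$ distance from its complement is at least $1/s$. Consider the mechanism that outputs $1$ with probability $\frac12+\frac1{4s}\mathbf 1[L\in O]$, and $0$ otherwise. It is $(1,0)$-bounded $d_{\mathsf{EM}}$-DP. Universality then gives
$$\big|\Pr[S(K)\in O]-\Pr[S(K')\in O]\big|\le4s\big(e^{Cd_{\mathsf{EM}}(\tilde K,\tilde K')}-1\big).\tag{2}$$

If all nonzero distances equal $1$, every $O$ qualifies. So the law of $S(K)$ is a uniformly continuous function of $\tilde K$, and it extends to $\Delta$.

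Now let $d(a,b)=\varepsilon$, with all other nonzero distances equal to $1$. Every $O$ determined by $L_a+L_b$ and $(L_c)_{c\ne a,b}$ qualifies. If $\tilde K-\tilde K'$ is parallel to $e_a-e_b$, then $d_{\mathsf{EM}}(\tilde K,\tilde K')\le\varepsilon$. Letting $\varepsilon\to0$ in (2) proves invariance for rational histograms. Continuity gives the general case. ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Theorem 4.1

We have $\beta\ge1$ and $0<m\le s=k\beta^3$. Put $m_a=m\mu_a$ and
$$\Phi(x)=\prod_aF_{4m_a}(x)=e^{4mx/(1+x)}(1-x)^{-k}.$$
The normalizing constant of Algorithm 1 is the coefficient $Z=[x^s]\Phi$, which does not depend on $\mu$. It is positive because $\Phi=Q_{4m}\cdot(1+x)(1-x)^{1-k}$ and $q_0=1$.

**Privacy.** Since $F_t=(1+x)Q_t$, we can write $L=N+\mathbf 1_J$. Here $N\in\mathbb Z_{\ge0}^{\mathcal X}$ and $J\subseteq\mathcal X$ satisfy $|N|+|J|=s$, and the pair $(N,J)$ has probability $Z^{-1}\prod_cq_{N_c}(4m_c)$.

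We have $\partial_tF_t=xQ_t$ and $x_a(1+x_b)-x_b(1+x_a)=x_a-x_b$. So the derivative of $\prod_cF_{4m_c}(x_c)$ as $\mu$ moves along $e_a-e_b$ is
$$4m(x_a-x_b)\prod_{c\ne a,b}(1+x_c)\prod_cQ_{4m_c}(x_c).$$
Write $\partial_{ab}$ for this directional derivative. Let $I_a$ and $I_b$ be the indicators that $J\cap\{a,b\}$ equals $\{a\}$ and $\{b\}$, respectively. Comparing coefficients gives, for every function $g$,
$$\partial_{ab}\,\mathbb E_\mu g(L)=4m\,\mathbb E_\mu\big[g(L)(I_a-I_b)\big].\tag{3}$$

Let $g$ be $\alpha$-smooth. Exchanging $a$ and $b$ in $J$ pairs the outcomes counted by $I_a$ with those counted by $I_b$, and preserves probabilities. The values $g_1,g_2$ of $g$ on a pair satisfy $|\ln g_1-\ln g_2|\le\alpha d(a,b)/s$. Since $\tanh x\le x$ for $x\ge0$, it follows that $|g_1-g_2|\le\frac{\alpha d(a,b)}{2s}(g_1+g_2)$. As $m\le s$,
$$|\partial_{ab}\,\mathbb E_\mu g|\le2\alpha d(a,b)\,\mathbb E_\mu[g(L)(I_a+I_b)].\tag{4}$$
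Because $I_a+I_b\le1$, this proves (1) with $C=2$.

For the second bound, condition on $N$. Then $J$ is a uniform subset of some size $j$. We may assume $0<j<k$, since otherwise $I_a=I_b=0$. One exchange turns $J$ into a set that contains $a$ and omits $b$:

- If $J$ contains neither, replace a random member by $a$.
- If $J$ contains both, replace $b$ by a random nonmember.
- If $J$ contains only $b$, replace $b$ by $a$.

By symmetry the result is uniform among such sets. Thus $\mathbb E[g\mid N,I_a=1]\le e^{\alpha/s}\,\mathbb E[g\mid N]$, and the same holds for $I_b$. Moreover
$$\mathbb E[I_a+I_b\mid N]=\frac{2j(k-j)}{k(k-1)}\le\frac{k}{2(k-1)}.$$
So (4) also proves (1) with $C=\frac k{k-1}e^{\alpha/s}$. Lemma 3.1 gives the stated loss.

**Error.** Let $w=(1-x)/(1+x)$ and $\Theta=x\frac{d}{dx}$. Direct differentiation gives
$$\Theta w=-\frac{1-w^2}{2},\qquad \Theta F_{4m_a}=\Big(\frac{1-w}{2w}+m_a(1-w^2)\Big)F_{4m_a}.$$
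Applying $\Theta-m_a$ twice, we obtain
$$(\Theta-m_a)^2F_{4m_a}=\Big(\frac{w^{-2}-w^{-1}}2+m_a(w^2-w^3)+m_a^2w^4\Big)F_{4m_a}.$$
Define $z_j=[x^s](w^j\Phi)/Z$, so that $z_0=1$. Multiply the last identity by $\prod_{c\ne a}F_{4m_c}$ and take the coefficient of $x^s$:
$$\mathbb E(L_a-m_a)^2=\tfrac12(z_{-2}-z_{-1})+m_a(z_2-z_3)+m_a^2z_4.\tag{5}$$

The series $w^6\Phi=Q_{4m}\cdot(1-x^2)^{-5}(1-x)^{12-k}$ has nonnegative coefficients, since $k\ge12$. Multiplication by $w^{-1}=1+2x+2x^2+\cdots$ can only increase nonnegative coefficients. Hence
$$0\le z_6\le z_5\le\cdots\le z_{-2}.$$
Next, expand the identity $[x^s]\Theta(w^j\Phi)=sZz_j$ and use $s-m+k/2=k\beta/2$. This gives
$$k\beta z_j+2mz_{j+2}=(k-j)z_{j-1}+jz_{j+1}.\tag{6}$$

For $1\le j\le4$, the right side of (6) is at most $kz_{j-1}$, so $z_j\le\beta^{-j}$. For $j=0$, it gives $kz_{-1}=k\beta+2mz_2\le3k\beta$. For $j=-1$, it gives
$$(k+1)z_{-2}=k\beta z_{-1}+2mz_1+1\le5k\beta^2+1,$$
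so $z_{-2}\le5\beta^2$. Substituting in (5),
$$\mathbb E(L_a-m_a)^2\le\tfrac52\beta^2+m_a\beta^{-2}+m_a^2\beta^{-4}\le(2\beta+m_a\beta^{-2})^2 .$$
Taking square roots and summing over $a$ yields $\mathbb E\|L-m\mu\|_1\le3k\beta$. Also $\|m\mu-s\mu\|_1\le k\beta/2$. The error is therefore at most $\frac{7k\beta}{4s}\le2(k/s)^{2/3}$.

**Sampling.** Draw the counts one at a time. Each conditional law is determined by the first $s+1$ coefficients of two series of the form $R=e^{tx/(1+x)}(1-x)^{-i}$, one for the current item and one for the remaining items. Such a series satisfies
$$(1-x)(1+x)^2R'=\big(i(1+x)^2+t(1-x)\big)R .$$
Its coefficients thus obey a recurrence of constant length, and each count costs $O(s)$ operations. ∎

### B.2 Proof of Theorem 4.2

The coordinates of $L_\mu(f)$ sum to $s$, and their integrality depends only on $f$ modulo $1$. Fix a spanning tree. Any values of $\theta$ off the tree extend uniquely to a point of $\mathcal T_\mu$, by solving from the leaves inward. So $\mathcal T_\mu$ is nonempty. It is a coset of a closed subgroup that does not depend on $\mu$, and "uniform" refers to the translate of Haar measure.

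Since $0\le f_e\le2$, the output is a dataset of size $s$. Both $L$ and $s\mu$ exceed $m\mu$ by a nonnegative vector of total mass $2|E|$. This gives the error bound.

Let $\mu_\eta$ be obtained from $\mu$ by moving mass $\eta$ from $e^-$ to $e^+$. Subtracting $m\eta$ from $\theta_e$ maps the uniform law on $\mathcal T_\mu$ to the uniform law on $\mathcal T_{\mu_\eta}$. Couple the runs for all $\eta$ in this way. Condition on $\theta$ and on the values of $f$ at the other edges.

The output for $\mu_\eta$ then equals $L_\mu(f)$ with $f_e$ replaced by a point $v\in\theta_e+\mathbb Z$. The point $v$ has probability $\max\{0,1-|v-1-m\eta|\}$. So the conditional mean of $g(L)$, as a function of $m\eta$, interpolates linearly between values of $g$ at datasets that differ by moving one item along $e$. For $\alpha$-smooth $g$, its logarithmic derivative in $\eta$ is at most
$$m\big(e^{\alpha d(e^+,e^-)/s}-1\big)\le\alpha e^{\alpha/s}d(e^+,e^-)$$
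in absolute value. Integrating and then averaging proves (1) for edges, with $C=e^{\alpha/s}$.

For any other pair $a,b$, move the mass along a path of length at most $\sigma d(a,b)$. Lemma 3.1 completes the proof. ∎

## C Omitted Proofs from Section 5

### C.1 Proof of Lemma 5.1

Fix the coordinates of $\mu$ outside $A$, so that $\mu$ ranges over a smaller simplex $\Sigma$. For $u\in\mathbb R^A$ put
$$R(\mu,u)=\mathbb E_\mu\Big[\varphi(L(A))\Big(\sum_{c\in A}u_cL_c\Big)^{i+j}\Big].$$
By transfer invariance, $R(\cdot,u)$ is constant along $e_c-e_{c'}$ whenever $u_c=u_{c'}$. Mollifying in $\mu$ preserves this property on a slightly smaller relatively open simplex. So we first assume that $R$ is smooth in $\mu$.

Call a function *admissible* if it is a polynomial in $u$ of degree at most $|A|-2$, is smooth in $\mu$, and has $\partial_{cc'}$-derivative zero on the hyperplane $u_c=u_{c'}$ for all distinct $c,c'\in A$. If $R$ is admissible, then
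$$\partial_{ab}R=(u_a-u_b)R_1$$
for a polynomial $R_1$ of degree at most $|A|-3$. We claim that $R_1$ is admissible.

First let $\{c,c'\}\ne\{a,b\}$. Then $(u_a-u_b)\,\partial_{cc'}R_1=\partial_{ab}\partial_{cc'}R$ vanishes on $u_c=u_{c'}$. The factor $u_a-u_b$ is not identically zero on that hyperplane, so $\partial_{cc'}R_1$ vanishes on it.

For the pair $\{a,b\}$, use $\partial_{ab}=\partial_{ac}+\partial_{cb}$ with $c\in A\setminus\{a,b\}$. By the previous paragraph, $\partial_{ab}R_1$ vanishes when $u_a=u_b=u_c$. Its restriction to $u_a=u_b$ is therefore divisible by each of the $|A|-2$ linear forms $u_c-u_a$. Its degree is less than $|A|-2$, so it is zero. This proves the claim.

By induction, $\partial_{ab}^{\,i+1}R$ is divisible by $(u_a-u_b)^{i+1}$. Substitute $u_a=v'+v$, $u_b=v'-v$, and $u_c=0$ for the other items. The coefficient of $v^iv'^j$ in $R$ is $\binom{i+j}{i}$ times the expectation in the lemma, and $\partial_{ab}^{\,i+1}$ annihilates it.

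Finally, limits of polynomials of degree at most $i$ have degree at most $i$. By continuity we may remove the mollification and pass to segments on the boundary of $\Sigma$. ∎

### C.2 Proof of Theorem 5.2

We need a pointwise bound for the polynomials of Fact 2.3. It follows from the standard Turán determinant argument.

**Lemma C.1.** *If $1\le r<D$, then for all real $y$,*
$$\Big(1-y^2-\frac{(r+1)^2}{D^2}\Big)G_r(y)^2\le\tfrac43\,\gamma_1\cdots\gamma_r .$$

*Proof.* Let $\tau_i=G_i^2-yG_iG_{i-1}+\gamma_iG_{i-1}^2$, so that $\tau_1=\gamma_1\le\frac13$. The recurrence gives
$$\tau_{i+1}=\gamma_i\tau_i-(\gamma_i-\gamma_{i+1})G_i^2 .$$
Since $\gamma_1\ge\cdots\ge\gamma_{r+1}\ge0$, we get $\tau_{r+1}\le\frac13\gamma_1\cdots\gamma_r$. Completing the square gives $\tau_{r+1}\ge(\gamma_{r+1}-y^2/4)G_r^2$. Finally, $4\gamma_{r+1}\ge1-(r+1)^2/D^2$. ∎

By Lemma 3.2, we regard $S$ as continuous and transfer-invariant on $\Delta$. Its error bound holds on all of $\Delta$ by continuity. Averaging over relabelings of $\mathcal X$ preserves these properties and does not increase the error. So we assume that $S$ treats all items symmetrically.

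**Step 1: The error of one count.** Let $j=\min\{\lfloor k/2\rfloor,s\}$. Choose $\mu$ so that $2j$ coordinates of $s\mu$ have fractional part $\frac12$. Then $\|L-s\mu\|_1\ge j$, and hence $\operatorname{err}(S)\ge\min\{k/(6s),1/2\}$. This settles the case $s<k$.

Assume $s\ge k$, and set
$$B=6s\operatorname{err}(S)/k\ge1 .$$
By invariance under transfers among the other items, the law of $L_a$ depends only on $\mu_a$. If $\mu_a\le1/k$, we can give $k-1$ items this same mass. By symmetry their errors are equal, and they sum to at most $2s\operatorname{err}(S)$. Therefore
$$\mathbb E_\mu|L_a-s\mu_a|\le B\qquad\text{whenever }\mu_a\le1/k.\tag{7}$$

Set $\Lambda=200$, $r=\lceil\Lambda^3B^2\rceil$ and $m=\Lambda rB$. We will show that the two inequalities
$$m\le s/k,\qquad 2r+3\le k\tag{8}$$
cannot both hold. Since $m\le2\Lambda^4B^3$ and $2r+3\le5\Lambda^3B^2$, this gives $B=\Omega(\min\{(s/k)^{1/3},\sqrt k\})$, which is the theorem. From now on, suppose that (8) holds.

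**Step 2: A family of inputs.** Choose a set $A$ of $2r+2$ items, two of which are $a$ and $b$. For $y\in[-1,1]$, define an input by
$$s\mu_a=\tfrac m2(1+y),\qquad s\mu_b=\tfrac m2(1-y).$$
The other items of $A$ have mass zero, and the remaining mass lies on a fixed item outside $A$. Write $\mathbb E_y$ for expectation under this input. Define
$$D=L_a+L_b+1,\qquad Y=\frac{L_a-L_b}{D},\qquad W=\mathbf 1[L(A)+1\le2m]\,\Big(\frac{D(2m-D)}{m^2}\Big)^r .$$
Then $0\le W\le1$, and $Y$ lies on the grid of Fact 2.3. We have $m(Y-y)=(m-D)Y+(L_a-L_b-my)$ and $|Y|\le1$. So (7) gives
$$\mathbb E_y|D-m|\le3B,\qquad\mathbb E_y|Y-y|\le5B/m.\tag{9}$$

By transfer invariance, $\omega=\mathbb E_yW$ does not depend on $y$. By (7) and Markov's inequality,
$$\Pr[L(A)+1>2m]\le(2r+3)B/m\le5/\Lambda .$$
Off this event, $W=(1-(D/m-1)^2)^r\ge1-r|D/m-1|$. Using (9), we get $\omega\ge1-8/\Lambda$.

**Step 3: A common leading coefficient.** Let $P$ be a polynomial in $L_a-L_b$ and $D$, of total degree at most $r$. Let $\kappa$ be its coefficient of $(L_a-L_b)^r$. The variable $WP/D^r$ is a function of $L(A)$ times a polynomial of total degree at most $2r=|A|-2$.

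By Lemma 5.1, $\mathbb E_y[WP/D^r]$ is a polynomial in $y$ of degree at most $r$. Moreover, only the term $\kappa(L_a-L_b)^r$ of $P$ contributes to the coefficient of $y^r$. That coefficient therefore equals $\kappa\lambda$, for a number $\lambda$ that does not depend on $P$.

**Step 4: Accuracy makes $\lambda$ large.** Define a polynomial $V$ by
$$V(\cos\phi)=\sin\phi\,\sin((r-1)\phi)=\tfrac12\big(\cos((r-2)\phi)-\cos(r\phi)\big).$$
It has degree $r$ and leading coefficient $-2^{r-2}$. Differentiating, and using $|\sin((r-1)\phi)|\le(r-1)|\sin\phi|$, gives $|V'|\le2r$ on $[-1,1]$.

Apply Step 3 to $P=D^rV(Y)$. The polynomial
$$\mathbb E_y[WV(Y)]-\omega V(y)=\mathbb E_y\big[W(V(Y)-V(y))\big]$$
has coefficient $-2^{r-2}(\lambda-\omega)$ at $y^r$. By (9), it is bounded by $10rB/m=10/\Lambda$ on $[-1,1]$. Fact 2.2 gives $|\lambda-\omega|\le20/\Lambda$. Hence
$$\lambda\ge1-28/\Lambda>\tfrac12.\tag{10}$$

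**Step 5: Integrality makes $\lambda$ small.** Let $G=G_r(Y)$ be the polynomial of Fact 2.3, taken with the random parameter $D$. The recurrence shows that $D^rG$ is a polynomial in $L_a-L_b$ and $D$ of total degree $r$, with $\kappa=1$. By Step 3,
$$U(y)=(1-y^2)\,\mathbb E_y[WG]$$
has degree at most $r+2$, and its coefficient of $y^{r+2}$ is $-\lambda$.

Put $\rho=\sqrt2\cdot2^{-r}e^{-\Lambda/24}$. Suppose $W>0$, so that $D\le2m$. If $D\le r$, then $G=0$. Otherwise, Wallis's product and $r^3/m^2\ge\Lambda$ give
$$\gamma_1\cdots\gamma_r\le\frac\pi2\,4^{-r}e^{-r^3/(3D^2)}\le\rho^2 .$$
The grid has $D$ points, so Fact 2.3 implies that in all cases
$$|WG|\le\rho\sqrt{2m}.\tag{11}$$

We claim that $|U|\le128\rho$ on $[-1,1]$. Write $h=1-y^2$.

*Case $h\le64r^2/m^2$.* We have $r^2/m^{3/2}=\sqrt r/(\Lambda B)^{3/2}\le\sqrt2$. So (11) gives $|U(y)|\le128\rho$.

*Case $h>64r^2/m^2$.* Consider the event that $D\ge m/2$ and $|Y-y|\le h/4$. On this event,
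$$D>r,\qquad 1-Y^2\ge h/2,\qquad (r+1)^2/D^2\le16r^2/m^2\le h/4 .$$
Lemma C.1 then gives $(WG)^2\le16\rho^2/(3h)$, so $h|WG|\le3\rho$. By (9) and Markov's inequality, the event fails with probability at most $26B/(mh)$. By (11), its failure contributes at most $26\sqrt2\,B\rho/\sqrt m$ to $|U(y)|$. This is at most $\rho$, because $\sqrt m\ge\Lambda^2B$. So $|U(y)|\le4\rho$, and the claim holds.

Fact 2.2 now gives
$$|\lambda|\le2^{r+1}\cdot128\rho=256\sqrt2\,e^{-\Lambda/24}<\tfrac1{10}.$$
This contradicts (10). ∎

### C.3 Proof of Theorem 5.3

Rational points are dense in every face of $\Delta$. So the extension from Lemma 3.2 also outputs only items of positive mass. As in Step 1 above, the law of $L_a$ depends only on $y=\mu_a$. We may therefore take $\mu=ye_a+(1-y)e_b$, for which $L_a+L_b=s$.

Apply Lemma 5.1 with $A=\mathcal X$ and $\varphi=1$. Since $k\ge4$, it shows that $\mathbb E L_a$ is affine in $y$ and that $\mathbb E[L_aL_b]$ has degree at most two. Their values at $y=0$ and $y=1$ force
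$$\mathbb E L_a=sy,\qquad\mathbb E[L_aL_b]=\kappa\,y(1-y)$$
for some constant $\kappa$.

The counts are integers, so $L_aL_b\le(s-1)L_a$. Taking expectations, dividing by $y$ and letting $y\to0$ gives $\kappa\le s(s-1)$. Finally, $L_a^2=sL_a-L_aL_b$, and hence
$$\operatorname{Var}(L_a)=(s^2-\kappa)\,y(1-y)\ge s\,y(1-y).\qquad∎$$
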